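# Identifying Treatment Effects Given All Observed Covariates Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference identifies the value of an individualized treatment regime (ITR) that reads one of the two confounding proxies. Qi, Miao and Zhang asked whether there is a necessary and sufficient condition for identifying the treatment effect given *all* observed covariates. We give such a condition for complete proxies with regular conditional densities and an arbitrary hidden confounder. It rests on a new source of identification: once a feature of one potential outcome is identified, it serves as an additional negative control outcome for the other. Alternating between the treatment arms gives a recursion on the observed law. Outside a finite-dimensional case, which we solve separately, the recursion recovers every identified conditional mean. Bridge functions and their limits account for its first round only.

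We then show that no simpler answer exists, even for analytic densities that admit both standard bridges. No countable ordinal bounds the number of rounds. The laws at which the effect, or the optimal ITR, is identified do not form a Borel set. Finally, there is a fixed regime whose value is given by no Borel formula on the set of laws at which it is identified. The last two results also hold without the regularity assumption.

## 1 Introduction

An ITR assigns treatment according to a subject's recorded characteristics. Without unmeasured confounding, the best ITR treats when the conditional average treatment effect (CATE) is positive, and it can be learned by regression or classification (Qian and Murphy, 2011; Zhao et al., 2012). In observational studies, however, the recorded variables are often only noisy measurements of the true confounders.

Proximal causal inference was designed for this situation (Miao et al., 2018; Tchetgen Tchetgen et al., 2020; Cui et al., 2024). It splits the covariates into ordinary covariates $L$, an outcome-inducing proxy $W$ and a treatment-inducing proxy $Z$. Qi et al. (2024) showed that an outcome bridge function identifies the best ITR based on $(L,Z)$, and that a treatment bridge function identifies the best ITR based on $(L,W)$. Neither argument covers $(L,W,Z)$. In their Section 3.4 they ask whether a necessary and sufficient condition exists for identifying the CATE given all observed covariates.

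Later work gives partial answers. Shen and Cui (2023) let $L$ decide which one proxy is read, and ask whether a larger class can be handled. Schott (2026) gives sufficient conditions, through extended bridge functions, for identifying interventional laws that retain both proxies. With a third conditionally independent measurement one can recover the latent law itself (Kuroki and Pearl, 2014; Deaner, 2023), but this is a different model (Guo et al., 2025). Kallus et al. (2021) replace completeness by latent bridge conditions, and Ghassami et al. (2023) derive bounds without it. Cui and Tchetgen Tchetgen (2021) give a necessary and sufficient condition in the instrumental variable setting. None of these results determines when two proxies identify the CATE.

Bridge arguments treat the two arms one at a time, and this loses information. Both $(Y(1),W)$ and $(Y(-1),W)$ are independent of $(Z,A)$ given the confounder. A function of $(Y(-1),W)$ is therefore a valid negative control outcome for $Y(1)$. It is unobserved among the treated, but a bridge equation uses only its conditional mean, which may have been identified already. Features of $Y(1)$ identified in this way can in turn serve as controls for $Y(-1)$, and so on.

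This paper makes three contributions. First, we give a necessary and sufficient condition for identifying the CATE given all covariates, at every law of a regular proximal model (Theorem 3.1). Second, outside one finite-dimensional case, we show that the alternation just described decides the condition from the observed law and determines which ITRs have identified values (Proposition 3.1 and Theorem 3.2). Third, we prove that the alternation cannot be replaced by a Borel criterion or a Borel identification formula (Theorems 4.1 and 4.2). These negative results apply to the unrestricted model of Qi et al. as well.

Some of our tools have precedents. Completeness is known to be a dense or generic property (Canay et al., 2013; Andrews, 2017). We need a version that holds a whole joint law fixed, and our proof is inspired by the non-uniqueness of minimal realizations in infinite-dimensional systems theory (Helton, 1974). Lemma S4 is a variant of classical facts on disjoint operator ranges (Fillmore and Williams, 1971). Reading "not Borel" as "no explicit criterion" follows Foreman et al. (2011).

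Section 2 gives the model. Section 3 contains the identification results, Section 4 the impossibility results, and Section 5 a discussion. All proofs are in the Supplementary Material.

## 2 Optimal ITR With Two Proxies

Let $A\in\mathcal A=\{-1,1\}$ be the treatment, $Y(1)$ and $Y(-1)$ the potential outcomes, and $U$ the unmeasured confounder. We work in one stratum of $L$ and drop $L$ from the notation. For discrete $L$ this loses nothing, because the assumptions do not link the strata.

Outcomes lie in a compact set $\mathcal Y\subset\mathbb R$, and the proxies lie in compact metric spaces $\mathcal W$ and $\mathcal Z$. Finite sets are allowed. Densities refer to probability measures $dy$, $dw$, $dz$ of full support. The space of $U$ is unknown and unrestricted. Put
$$\mu_a(w,z)=\mathbb E\{Y(a)\mid W=w,Z=z\},\qquad \tau=\mu_1-\mu_{-1}.$$
An ITR $d:\mathcal W\times\mathcal Z\to\mathcal A$ has value $V(d)=\mathbb E\{Y(d(W,Z))\}$, which is maximized by $\operatorname{sign}\tau$.

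**Assumption 1 (Consistency and latent exchangeability).** $Y=Y(A)$, and $(Z,A)$ is independent of $(Y(a),W)$ given $U$ for each $a$.

**Assumption 2 (Completeness).** For each $a$ and each bounded $m$, either of $\mathbb E\{m(U)\mid Z,A=a\}=0$ and $\mathbb E\{m(U)\mid W,A=a\}=0$ implies $m(U)=0$ almost surely.

**Assumption 3 (Regularity).** Given $U=u$, the pair $(Y(a),W)$ has a density $f_a(y,w\mid u)$ and the pair $(Z,A)$ has a density $g(z,a\mid u)$. As $u$ varies, these densities are equicontinuous, uniformly bounded, and uniformly bounded away from zero.

Assumptions 1 and 2 correspond to Assumptions 1, 5, 6(a) and 8(a) of Qi et al. (2024). Their exclusion restrictions are implicit in the notation, and positivity follows from Assumption 3. The proxy $W$ may affect $Y$, and $Z$ may affect $A$. Assumption 3 asks for no continuity in $u$. All results are unchanged if "bounded" in Assumption 2 is replaced by "square integrable" or "integrable". Indeed, the identification arguments use only bounded functions, and every law we construct is complete for integrable functions.

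Let $P$ be the law of $(Y,W,Z,A)$, and write $p$ for its densities. A law satisfying Assumptions 1–3 is *compatible* if its observed law is $P$. A quantity is *identified* if it is the same under all compatible laws.

We do not assume that bridge functions exist. The remaining identification assumptions of Qi et al., numbered 6(b), 7, 8(b) and 9, concern $P$ alone. When $P$ satisfies them, imposing them does not change the set of compatible laws.

## 3 Identification Given All Observed Covariates

### 3.1 Joint Bridges

Let $\mathcal M$ be the space of finite signed measures on $\mathcal Y\times\mathcal W$. Closures of sets of measures are always weak* closures. Let $K_a$ be the density of $(Y(a),W,Z,A)$. The *profile* of $\varphi\in\mathcal M$ in arm $a$ is the continuous function
$$K_a\varphi(z,b)=\int K_a(y,w,z,b)\,\varphi(dy,dw),\qquad (z,b)\in\mathcal Z\times\mathcal A .$$
If $\varphi$ has a density, the profile equals $\mathbb E\{\varphi(Y(a),W)\mid Z=z,A=b\}\,p(z,b)$. The half $b=a$ is observed and the half $b=-a$ is counterfactual. With $\sigma_w=y\,dy\otimes\delta_w$,
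$$\mu_a(w,z)\,p(w,z)=K_a\sigma_w(z,a)+K_a\sigma_w(z,-a).\tag{1}$$
Let $\mathcal M_W$ consist of the measures $dy\otimes h$, where $h$ is a measure on $\mathcal W$. In either arm such a measure has the fully observed profile $K_Wh(z,b)=\int p(w,z,b)\,h(dw)$.

For a pair $\varphi=(\varphi_1,\varphi_{-1})$ write $K\varphi=K_1\varphi_1+K_{-1}\varphi_{-1}$. The pair has a *joint bridge* if $K\varphi=K_Wh$ for some $h$. Let $\mathcal B$ be the linear space of such pairs. For measures with densities, a joint bridge is an identity
$$\mathbb E\{\varphi_1(Y(1),W)+\varphi_{-1}(Y(-1),W)-h(W)\mid U\}=0 .$$
The usual outcome bridge in arm $1$ is the case $\varphi_1(y,w)=y$, $\varphi_{-1}=0$.

The treatment side enters through two numbers. Let $F\subset C(\mathcal Z\times\mathcal A)$ be the uniformly closed span of the functions $p(w,\cdot,\cdot)$, $w\in\mathcal W$. Put
$$F_a=\{v\in F: v(\cdot,a)=0\},\qquad \nu_a=\dim F_a\in\{0,1,\dots,\infty\},\qquad \nu=\min(\nu_1,\nu_{-1}).$$
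These depend only on the law of $(W,Z,A)$. By the Hahn–Banach theorem, $\nu_a=0$ exactly when the treatment bridge equation
$$\int p(w,z,a)\,q(dz)=\int p(w,z,-a)\,\psi(dz)\quad\text{for all }w$$
has a solution $q$ for a dense set of measures $\psi$. If any one of $U$, $W$, $Z$ is finite, then $\nu_1=\nu_{-1}=0$ by Lemma S1.

### 3.2 The Cross-Arm Recursion

Let $\Phi_1$ and $\Phi_{-1}$ be closed subspaces of $\mathcal M$ containing $\mathcal M_W$. Call the pair *stable* if
$$\varphi_1\in\Phi_1\iff\varphi_{-1}\in\Phi_{-1}\qquad\text{for every }\varphi\in\mathcal B .$$
Call it *admissible* if it is stable and $\operatorname{codim}\Phi_a\le\nu_a$ for both $a$. The inequality is no restriction when $\nu_a=\infty$. Define $\Phi_a^*$ as the intersection of $\Phi_a$ over all admissible pairs.

The following recursion uses only $P$. Start from $\Phi_a^0=\mathcal M_W$ if $\nu_a>0$. Start from $\Phi^0_a=\mathcal M$ if $\nu_a=0$; in that case $K_a\varphi$ is the only element of $F$ with the given observed half. Suppose the arm-$a$ profiles of $\Phi_a^\xi$ are known for both $a$. In each arm, collect every $\varphi$ that satisfies
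$$K_a\varphi(z,a)=K_Wh(z,a)+K_{-a}\varphi'(z,a)\quad\text{for all }z\tag{2}$$
for some $h$ and some $\varphi'\in\Phi^\xi_{-a}$. Every term of (2) is known. By completeness, the same equation holds at $(z,-a)$, and this supplies the missing half of $K_a\varphi$.

Let $\Phi_a^{\xi+1}$ be the closed span of $\Phi_a^\xi$ and the collected measures. At a limit ordinal take the closure of the union. Profiles extend to closures because $\varphi\mapsto K_a\varphi(z,b)$ is weak* continuous.

**Proposition 3.1.** *Suppose Assumptions 1–3 hold.*

*(a) The recursion becomes constant at a countable ordinal. If $\nu\in\{0,\infty\}$, its limit is $(\Phi_1^*,\Phi_{-1}^*)$. If $\nu=0$, one round suffices.*

*(b) If $0<\nu<\infty$, then $\Phi_1^*=\{\varphi:(\varphi,0)\in\overline{\mathcal B}\}$ and $\Phi_{-1}^*=\{\varphi:(0,\varphi)\in\overline{\mathcal B}\}$.*

**Example 1.** Let $Y\in\{0,1\}$ and $\nu_{-1}=0$. Suppose that, unknown to the analyst,
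$$\Pr\{Y(1)=1\mid W,U\}=r(W)\Pr\{Y(-1)=1\mid W,U\}+\Delta(W)$$
for continuous $r$ and $\Delta$. Then $\sigma_w$ solves (2) in arm $1$ with $\varphi'=r(w)\sigma_w$ and $h=\Delta(w)\delta_w$. So $\tau$ is identified whether or not arm $1$ has a bridge of its own. The relation between the arms need not be assumed, since (2) detects it from $P$.

### 3.3 A Necessary and Sufficient Condition

The two regressions might be unidentified while their difference is identified. The next definition isolates the only way this can happen. Let $\mathcal R$ be the range of $K$, and let $N=\mathcal R\cap(F_1+F_{-1})$. We say there is *exact cancellation* if $0<\nu=\dim N<\infty$ and, for some $\lambda\neq0$:

- **(C1)** every $\varphi$ with $K\varphi\in N$ lies in $\overline{\mathcal B}$ and satisfies $K\varphi(\cdot,-1)=-\lambda K\varphi(\cdot,1)$;
- **(C2)** $(-\lambda\sigma_w,\sigma_w)\in\overline{\mathcal B}$ for every $w$.

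**Theorem 3.1.** *Suppose Assumptions 1–3 hold.*

*(a) The profile $K_a\varphi$ is identified if and only if $\varphi\in\Phi_a^*$. In particular, $\mu_a$ is identified if and only if $\sigma_w\in\Phi_a^*$ for every $w$.*

*(b) The CATE $\tau$ is identified if and only if either*
$$\sigma_w\in\Phi_1^*\cap\Phi_{-1}^*\quad\text{for every }w\in\mathcal W,\tag{3}$$
*or there is exact cancellation.*

Theorem 3.1 answers the question of Qi et al. in the regular model. The condition involves no latent variable and no inequality constraint. When $\nu\in\{0,\infty\}$, it says that $\tau$ is identified exactly when the recursion reaches every $\sigma_w$, and (1) then gives its value. When $0<\nu<\infty$, the condition is written in terms of $K$, and the theorem shows that every compatible $K$ gives the same verdict.

The harder direction is necessity. It requires a second latent law that reproduces $P$ exactly, changes the target, and still satisfies all the completeness conditions.

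### 3.4 Values and Optimal ITRs

Let $E_a$ be the space of continuous functions on $\mathcal Y\times\mathcal W$ annihilated by $\Phi_a^*$. Write $\bar e(w)=\int y\,e(y,w)\,dy$.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\nu\in\{0,\infty\}$.*

*(a) The value $V(d)$ is identified if and only if*
$$\iint \mathbb I\{d(w,z)=a\}\,\bar e(w)\,v(z,-a)\,dw\,dz=0\qquad\text{for all }a\in\mathcal A,\ e\in E_a,\ v\in F_a .$$

*(b) The number $\tau(w,z)$ is identified if and only if $\bar e(w)v(z,-a)=0$ for all such $a,e,v$. If this fails at a point where $\tau(w,z)=0$, then no ITR is optimal under all compatible laws.*

Table 1 collects the results.

*Table 1: Identification of the CATE given both proxies.*

| Case | How $\Phi^*$ is obtained | $\tau$ is identified |
|---|---|---|
| $\nu_1=\nu_{-1}=0$ | $\Phi_a^*=\mathcal M$ | always |
| exactly one $\nu_a$ is $0$ | one round of the recursion | iff (3) holds |
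| $\nu_1=\nu_{-1}=\infty$ | limit of the recursion | iff (3) holds |
| $0<\nu<\infty$ | sections of $\overline{\mathcal B}$ | iff (3) or exact cancellation holds |

## 4 No Simpler Criterion Exists

One would prefer a rank condition or a Picard-type summability condition. Such conditions are built from countably many integrals against $P$, using limits, inequalities and countable logical operations. They therefore define Borel sets of laws. Below, "Borel" refers to the uniform norm on densities. This includes every set that is Borel for weak convergence or total variation.

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under initial segments. Trees carry the product topology. A tree is *well founded* if it has no infinite branch. The rank of a node is the least ordinal exceeding the ranks of its children, and nodes on an infinite branch have rank $\infty$. Every countable ordinal occurs as the rank of a nonempty node in some well-founded tree.

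**Theorem 4.1.** *Let $\mathcal Y=\{-1,1\}$ and $\mathcal W=\mathcal Z=[0,1]$. There is a continuous map $T\mapsto P_T$ from trees to observed laws with positive densities analytic in $(w,z)$. Each $P_T$ comes from a law that satisfies Assumptions 1–3 and Assumptions 1–9 of Qi et al. (2024), and has $\nu=\infty$. Moreover:*

*(a) If $T$ is well founded, then $\tau$ is identified, even if competing laws need not satisfy Assumption 3.*

*(b) If $T$ has a nonempty node of rank at least $\xi$, then some $\sigma_w$ lies outside $\Phi_1^\xi\cap\Phi_{-1}^\xi$.*

*(c) If $T$ is not well founded, then $\tau$ is not identified, and no ITR is optimal under all compatible laws.*

For these laws, $\Phi_a^1$ is the closure of all measures that have a single-arm outcome bridge. Parts (a) and (b) therefore show that neither bridges nor limits of bridges are necessary for identification. They also show that no countable ordinal bounds the number of rounds.

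Well-founded trees do not form a Borel set (Kechris, 1995, Section 27.A). Taking preimages under $T\mapsto P_T$ gives the following.

**Corollary 4.1.** *Under Assumptions 1–9 of Qi et al., with or without Assumption 3, no Borel condition on $P$ is necessary and sufficient for identification of $\tau$. The same holds for identification of an optimal ITR.*

One might still hope for a formula that is correct whenever the target is identified, without deciding whether it is. This fails too.

**Theorem 4.2.** *Let $\mathcal Y=\{-1,1\}$, $\mathcal W=[0,1]\times\{-1,1\}$ and $\mathcal Z=[0,1]$. There is a fixed randomized ITR $d^\circ$ such that no Borel function of $P$ equals $V(d^\circ)$ at every law at which $V(d^\circ)$ is identified. This holds with or without Assumption 3, and even among laws that admit both confounding bridges.*

## 5 Discussion

With finite proxies, completeness identifies the CATE given all covariates. With continuous proxies, the answer depends on the observed law, and the two arms must be analyzed together. In the regular model, Theorem 3.1 gives the exact boundary.

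Three limitations remain. First, the necessity half of Theorem 3.1 uses Assumption 3, which excludes Gaussian measurement errors. Without a lower bound on the densities, nonnegativity may add identifying power. Section 4 rules out a Borel criterion in that larger model, but we do not give a non-Borel one. Second, our results are stated within a stratum of $L$, and we have not addressed measurability across a continuum of strata. Third, we have not studied estimation. A natural next step is to estimate the first one or two rounds of (2) by conditional moment methods, under conditions that quantify their ill-posedness.

# Supplementary Material

## S1 Constructing Compatible Laws

Regard a pair $e=(e_1,e_{-1})$ as a function on $\mathcal Y\times\mathcal W\times\mathcal A$, and put $\langle\varphi,e\rangle=\sum_a\int e_a\,d\varphi_a$. With $f=(f_1,f_{-1})$, the *kernel* of a law is $K=\mathbb E\{f(U)\otimes g(U)\}$. Let $f_W$ be the common $W$-marginal of $f_1$ and $f_{-1}$. For a set $S$ of measures, $S_\perp$ denotes the continuous functions that it annihilates. Unmarked norms are supremum norms. Note that $\mathcal B=\ker K+\mathcal M_W^2$.

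The propensity $\pi_a(U)=\Pr(A=a\mid U)$ is bounded away from zero. Also $\mathbb E\{m(U)\mid W\}=0$ if and only if $\mathbb E\{m(U)/\pi_a(U)\mid W,A=a\}=0$. Completeness of $W$ is thus the same with or without conditioning on $A=a$.

**Lemma S1.** *Under Assumptions 1–3:*

*(i) If $K\varphi(\cdot,a)=0$ for one $a$, then $\langle\varphi,f(U)\rangle=0$ almost surely and $K\varphi=0$. In particular $\mathcal R\cap F_a=\{0\}$.*

*(ii) Almost surely $f(U)\in(\ker K)_\perp$ and $g(U)\in F$. In particular $\mathcal R\subset F$.*

*(iii) If some $\nu_a>0$, then $\dim F=\infty$.*

**Proof.** We have $K\varphi(z,a)=\mathbb E\{\langle\varphi,f(U)\rangle\mid Z=z,A=a\}\,p(z,a)$, so (i) follows from completeness of $Z$.

If a measure $\psi$ annihilates $F$, then $\mathbb E\{\langle\psi,g(U)\rangle\mid W\}=0$. Hence $\langle\psi,g(U)\rangle=0$ almost surely. By separability, $F$ and $(\ker K)_\perp$ are each cut out by countably many of their defining functionals. This gives (ii).

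If $\dim F<\infty$, then $F$ is the range of $K_W$. So $F\subset\mathcal R$, and (i) gives $F_a=\{0\}$. ∎

The next lemma restores completeness without changing the kernel.

**Lemma S2.** *Let $(f',g')$ be conditional densities as in Assumption 3, with $f'_1$ and $f'_{-1}$ sharing the marginal $f'_W$. Put $K'=\mathbb E(f'\otimes g')$. Suppose that almost surely:*

- *for each $a$, $f'$ lies in the closed span of $\{K'(\cdot,z,a):z\in\mathcal Z\}$;*
- *$g'$ lies in the closed span $F'$ of $\{\mathbb E(f'_W(w)g'):w\in\mathcal W\}$.*

*If $\dim F'=\infty$, then $K'$ is the kernel of a law satisfying Assumptions 1–3, with completeness for integrable functions. Its upper and lower density bounds can be taken arbitrarily close to those of $(f',g')$.*

**Proof.** The pair $(f',g')$ is a random element of a Polish space, so we may take $U$ uniform on $[0,1]$. Every slice $K'(\cdot,z,a)$ is an average of multiples of $f'$. The two spans in the first hypothesis therefore coincide. Call this space $E'$. It is infinite dimensional because $K'$ has infinite rank.

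Let $\mathfrak X$ be the set of pairs of measurable maps $f:[0,1]\to E'$ and $g:[0,1]\to F'$ with relatively compact ranges, such that $f_1(u)$ and $g(u)$ have total integral one and $\int f\otimes g\,du=K'$. In the essential supremum norm, $\mathfrak X$ is a complete metric space containing $(f',g')$.

The two components of any element of $E'$ share their $W$-marginal. So every $(f,g)\in\mathfrak X$ near $(f',g')$ defines a law satisfying Assumptions 1 and 3. Given $U$, draw $W$ from $f_W$, draw each $Y(a)$ from $f_a/f_W$, and independently draw $(Z,A)$ from $g$.

Let $\mathcal H(f)$ be the space of functions $u\mapsto\int f_W(w\mid u)\,h(dw)$. Fix a monomial $m(u)$ and a rational $\varepsilon>0$. The pairs for which $\mathcal H(f)$ contains a function at distance less than $2\varepsilon$ from $m$ form an open subset of $\mathfrak X$. For each $a$, define analogous open sets from the functions $u\mapsto\int g(z,a\mid u)\,q(dz)$.

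On the intersection of these countably many sets, an integrable function of $U$ with mean zero given $W$, or given $(Z,A=a)$, is orthogonal to every monomial. It therefore vanishes. By Baire's theorem it suffices to show that each set is dense. We treat $W$. The argument for $Z$ is the same with $f$ and $g$ exchanged.

Fix $(f,g)\in\mathfrak X$ and $\eta>0$. For bounded $x$, write $f[x]=\int xf\,du$ and $g[x]=\int xg\,du$. Write $\mathcal H=\mathcal H(f)$.

*Step 1.* The space $g[\mathcal H]$ depends only on $K'$ and is dense in $F'$. In particular $\dim\mathcal H=\infty$. Also $\int x\,du$ is the total integral of $g[x]$, which is a nonzero continuous functional on $F'$. Hence there is $x_0\in\mathcal H$ with $\int x_0=\int m$ and $\|g[m-x_0]\|<\varepsilon\eta$.

*Step 2.* Let $\gamma>0$. Partition $[0,1]$ into finitely many cells on each of which $f$ oscillates by at most $\gamma^2/4$. Since $\dim\mathcal H=\infty$, there is $x_1\in\mathcal H$ with $\|x_1\|=\gamma$ and zero integral on each cell.

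Choose a bounded $\ell_0$ with $\int\ell_0x_1=1$ and $\int|\ell_0|\le2/\gamma$. Subtract its cell averages to obtain $\ell$. Then
$$\textstyle\int\ell=0,\qquad\int\ell x_1=1,\qquad\|f[\ell]\|\le\gamma .$$
The last bound gives $\int\ell x_0=O(\gamma)$. Put $x=x_0+x_1$ and $r=m-x$, and rescale $\ell$ so that $\int\ell x=1$. For small $\gamma$,
$$\textstyle\int r=0,\qquad\|g[r]\|<\varepsilon\eta,\qquad(\varepsilon+\|r\|)\,\|f[\ell]\|<\eta .$$

*Step 3.* Let $\rho$ be the $k$th Rademacher function, and let $k\to\infty$. Then $\int\rho\ell\to0$ and $\int\rho r\to0$. Since $f$ and $g$ are uniform limits of simple maps, also $f[\rho]\to0$ and $g[\rho]\to0$. Define operators on functions of $u$ by
$$\textstyle S_1b=b+\varepsilon\rho\int\ell b,\qquad S_2b=b+\varepsilon^{-1}r\int\rho b .$$
They are invertible for large $k$. They fix constants and preserve integrals.

Apply $S=S_2S_1$ to $f$ and its inverse transpose to $g$. The new pair has the same kernel and normalization, so it lies in $\mathfrak X$. The formula for the inverse of a rank-one perturbation gives, uniformly in $u$,
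$$Sf=f+(\varepsilon\rho+r)f[\ell]+o(1),\qquad S^{-\top}g=g-\varepsilon^{-1}\rho\,g[r]+o(1).$$
The new pair is thus within $\eta$ of $(f,g)$. Finally, $\mathcal H(Sf)$ contains $Sx=m+\varepsilon\rho+o(1)$. This proves density. ∎

**Lemma S3.** *Suppose Assumptions 1–3 hold and $\dim F=\infty$. Let $e^j\in(\mathcal M_W^2)_\perp$ and $v^j\in F$ satisfy $\sum_j(\|e^j\|+\|v^j\|)\le C$. Put $K'=K+s\sum_je^j\otimes v^j$. There is $s_0>0$, depending only on $C$ and the density bounds of the original law, with the following property. If $|s|\le s_0$ and*
$$K'\varphi(\cdot,a)=0\text{ for some }a\quad\Longrightarrow\quad\langle\varphi,e^j\rangle=0\text{ for all }j,\tag{4}$$
*then $K'$ is the kernel of a law satisfying Assumptions 1–3. Its densities lie between half the original lower bound and twice the original upper bound.*

*For a single term $e\otimes v$ with $e\in\mathcal B_\perp$, condition (4) holds for all small $|s|$.*

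**Proof.** Let $c_j$ be the total integral of $v^j$, and let $p_0=p(z,a)$, which lies in $F$. Enlarge $U$ by independent fair signs $\rho_j$. Set
$$f'=f+s\sum_jc_je^j+\operatorname{sign}(s)|s|^{1/2}\sum_j\rho_je^j,\qquad g'=g+|s|^{1/2}\sum_j\rho_j(v^j-c_jp_0).$$
For small $|s|$ these are densities as in Assumption 3, and their kernel is $K'$.

The law of $(W,Z,A)$ is unchanged, so $g'\in F=F'$. By (4) and Lemma S1, a measure that annihilates every $K'(\cdot,z,a)$ annihilates every $e^j$ and lies in $\ker K$. By Hahn–Banach, the closed span of these slices contains all $e^j$ and $(\ker K)_\perp$. It therefore contains $f'$, and Lemma S2 applies.

For the last claim, suppose that (4) fails at some $s\ne0$ and some $a$. Rescaling $\varphi$ gives $K\varphi(\cdot,a)=v(\cdot,a)$ and $\langle\varphi,e\rangle=-1/s$. By Lemma S1(i), the first equation determines $\varphi$ modulo $\ker K$, and so determines $\langle\varphi,e\rangle$. Each arm thus excludes at most one nonzero $s$. ∎

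**Lemma S4.** *Let $G$ be an infinite-dimensional closed subspace of $C(\mathcal Z)$, and let $H$ be a $\sigma$-compact subspace of $C(\mathcal Z)$. For a dense set of sequences $(v_j)\in\ell^1(G)$, we have $\sum_jc_jv_j\notin H$ for every nonzero bounded sequence $c$.*

**Proof.** Write $H$ as an increasing union of compact sets $H_k$. Let
$$C_k=\{c\in[-k,k]^{\mathbb N}:\max_{j\le k}|c_j|\ge1/k\},$$
which is compact in the product topology. By compactness, the set $O_k$ of sequences with $\sum_jc_jv_j\notin H_k$ for all $c\in C_k$ is open.

To see that $O_k$ is dense, fix $(v_j)$. The span $H'$ of $H_k$ and all sums $\sum_jc_jv_j$ with $c$ bounded is $\sigma$-compact. An infinite-dimensional Banach space is not $\sigma$-compact, so $G$ contains $k$ vectors that are linearly independent modulo $H'$. Adding small nonzero multiples of them to $v_1,\dots,v_k$ gives an element of $O_k$. By Baire's theorem $\bigcap_kO_k$ is dense, and its elements have the required property. ∎

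## S2 Proofs for Section 3

**Proof of Proposition 3.1.** (a) The spaces $(\Phi_a^\xi)_\perp$ form a decreasing chain of closed subsets of a separable metric space. They are therefore constant from some countable ordinal on.

By Lemma S1(i), equation (2) holds for some $h$ exactly when $\varphi$ in arm $a$ and $-\varphi'$ in arm $-a$ form an element of $\mathcal B$. So the limit is stable. By induction, every admissible pair contains every stage.

If $\nu=\infty$, the limit is admissible, so it equals $\Phi^*$. The case $\nu_1=\nu_{-1}=0$ is trivial. If $\nu_{-a}=0<\nu_a$, then $\Phi_a^1$ is the closure of the projection of $\mathcal B$ on arm $a$, and the recursion stops. Every closed hyperplane containing $\Phi^1_a$, paired with $\mathcal M$ in arm $-a$, is admissible. These hyperplanes intersect in $\Phi_a^1$.

(b) It suffices to show that $\Phi_a^*=\bigcap_{e\in\mathcal B_\perp}\ker e_a$. For $e\in\mathcal B_\perp$, the pair $(\ker e_1,\ker e_{-1})$ is admissible. This gives one inclusion.

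Conversely, let $(\Phi_1,\Phi_{-1})$ be admissible and let $e_a\in(\Phi_a)_\perp$. By stability, the two maps $\mathcal B\to\mathcal M/\Phi_{\pm1}$ have the same kernel. One of them has finite rank, so both do. On $\mathcal B$, the functional $\langle\varphi_a,e_a\rangle$ therefore factors through a finite-dimensional subspace of $\mathcal M/\Phi_{-a}$. It can thus be written as $-\langle\varphi_{-a},e_{-a}\rangle$ with $e_{-a}\in(\Phi_{-a})_\perp$. So $e_a$ is a component of an element of $\mathcal B_\perp$, which gives the other inclusion. ∎

**Proof of Theorem 3.1.**

*Step 1: sufficiency in (a).* Let $K'$ be the kernel of a compatible law. Put $D_a=K_a'-K_a$ and $D=K'-K$. By Lemma S1(ii), $D_a$ maps $\mathcal M$ into $F_a$. So $\ker D_a$ is closed, contains $\mathcal M_W$, and has codimension at most $\nu_a$.

Let $\varphi\in\mathcal B$ satisfy $D_{-a}\varphi_{-a}=0$. Subtracting an element of $\mathcal M_W^2$, we may assume $K\varphi=0$. Then $K'\varphi=D_a\varphi_a\in F_a$. Lemma S1(i), applied to $K'$, gives $D_a\varphi_a=0$. Thus $(\ker D_1,\ker D_{-1})$ is admissible, and $D_a$ vanishes on $\Phi_a^*$.

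*Step 2: necessity in (a) when $\nu\in\{0,\infty\}$.* We prove the following statement.

> **(P)** Let $e\in E_a$, $v\in F_a$ and $\eta>0$. There is $D$ with $\|D_a-e\otimes v\|+\|D_{-a}\|<\eta$ such that $K+sD$ is the kernel of a compatible law for all small $|s|$.

This suffices. If $\varphi\notin\Phi_a^*$, then $\nu_a>0$, and we can choose $v\neq0$ and $e$ with $\langle\varphi,e\rangle\ne0$.

If $\nu_a=0$, take $D=0$. If $\nu_{-a}=0<\nu_a$, place $e$ in arm $a$ and zero in the other arm. By the proof of Proposition 3.1(a), this pair lies in $\mathcal B_\perp$, and the last claim of Lemma S3 applies.

Let $\nu=\infty$, and let $(\Phi_1,\Phi_{-1})$ be any stable pair. For each arm $b$, choose functions $e_{b,j}$ with summable norms whose common kernel is $\Phi_b$. The space $H_b=\{K\varphi(\cdot,-b):\varphi\in\mathcal M^2\}$ is $\sigma$-compact, since $K$ maps closed balls onto compact sets. Lemma S4 gives $v_{b,j}\in F_b$, with summable norms, such that
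$$\textstyle\sum_jc_jv_{b,j}(\cdot,-b)\in H_b\ \text{ with $c$ bounded}\quad\Longrightarrow\quad c=0.\tag{5}$$
Put $D_b=\sum_je_{b,j}\otimes v_{b,j}$. The kernel $K+sD$ has the same observed halves as $K$.

Suppose $(K+sD)\varphi(\cdot,b)=0$ with $s\ne0$. Then
$$K\varphi(\cdot,b)+s\sum_j\langle\varphi_{-b},e_{-b,j}\rangle\,v_{-b,j}(\cdot,b)=0 .$$
By (5), $\varphi_{-b}\in\Phi_{-b}$ and $K\varphi(\cdot,b)=0$. Hence $\varphi\in\ker K\subset\mathcal B$, and stability gives $\varphi_b\in\Phi_b$. This verifies (4), so Lemma S3 applies.

An intersection of stable pairs is stable, so we may use $\Phi^*$ and take $e_{a,1}=e$. By the density in Lemma S4, we may take $(v_{a,j})_j$ close to $(v,0,0,\dots)$ and $(v_{-a,j})_j$ close to zero. This proves (P).

*Step 3: necessity in (a) when $0<\nu<\infty$.* Fix $e\in\mathcal B_\perp$. By Lemma S1(i), the projection of $N$ on each $F_a$ is injective, so $\dim N\le\nu$.

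Suppose first that $\dim N<\nu$. Choose $v_a\in F_a$ outside the projection of $N$, and set
$$K'_a=K_a+s\,e_a\otimes v_a,\qquad a=\pm1,\quad s\ne0.\tag{6}$$
If $K'\varphi(\cdot,a)=0$, then $K'\varphi\in F_a$. So $K\varphi\in N$, with $F_{-a}$-component $-s\langle\varphi_{-a},e_{-a}\rangle v_{-a}$. The choice of $v_{-a}$ forces $\langle\varphi_{-a},e_{-a}\rangle=0$, and hence $K\varphi=0$. Since $e\in\mathcal B_\perp$, also $\langle\varphi_a,e_a\rangle=0$. By Lemma S3, (6) is a compatible kernel for small $|s|$.

Suppose next that $\dim N=\nu$. Choose $\varphi^*$ with $0\ne K\varphi^*=v_1+v_{-1}$, where $v_a\in F_a$. Both $v_a$ are nonzero. Put $c=\langle\varphi^*,e\rangle$. By Lemma S3, $K''=K+s\,e\otimes v_{-1}$ is the kernel of a law with densities $(f'',g'')$ satisfying Assumptions 1–3. Replace $f''_1$ by
$$f_1''-\frac{s}{1+sc}\,\langle\varphi^*,f''(U)\rangle\,e_1 .$$
For small $|s|$ this preserves Assumption 3. It leaves the law of $(U,W,Z,A)$ unchanged, so it preserves completeness. Since $K''\varphi^*=v_1+(1+sc)v_{-1}$, the new kernel is
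$$K_1'=K_1-\frac{s}{1+sc}\,e_1\otimes v_1,\qquad K'_{-1}=K_{-1}+s\,e_{-1}\otimes v_{-1},\tag{7}$$
which is compatible.

Both (6) and (7) change $K_a\varphi$ whenever $\langle\varphi,e_a\rangle\ne0$. Proposition 3.1(b) now gives necessity. The statement about $\mu_a$ follows from (1).

*Step 4: necessity in (b).* Passing from $K$ to a compatible $K+D$ changes $\tau(w,z)p(w,z)$ by
$$D_1\sigma_w(z,-1)-D_{-1}\sigma_w(z,1).\tag{8}$$
Suppose $\tau$ is identified but (3) fails. Statement (P) rules out $\nu\in\{0,\infty\}$. By Proposition 3.1(b), some $e\in\mathcal B_\perp$ has $(\bar e_1,\bar e_{-1})\ne0$. In (6) the sign of each $v_a$ is free, so some choice makes (8) nonzero. Hence $\dim N=\nu$.

For every such $e$ and every $\varphi^*$ as in Step 3, equation (7) gives
$$(1+sc)^{-1}\bar e_1(w)v_1(z,-1)+\bar e_{-1}(w)v_{-1}(z,1)=0$$
for all $w$, $z$ and small $s\neq 0$. Therefore $c=0$, and for some $\lambda\ne0$,
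$$\bar e_{-1}=\lambda\bar e_1,\qquad v_1(\cdot,-1)=-\lambda v_{-1}(\cdot,1).$$
Since $e$ and $\varphi^*$ vary independently, $\lambda$ depends on neither. The functions $e$ considered here span $\mathcal B_\perp$. So $\langle\varphi^*,e\rangle=0$ and $\bar e_{-1}=\lambda\bar e_1$ for all $e\in\mathcal B_\perp$. These facts give (C1) and (C2).

*Step 5: sufficiency in (b).* Condition (3) suffices by (a). Suppose there is exact cancellation. Exchanging the arms replaces $\lambda$ by $1/\lambda$, so we may assume $\nu_{-1}=\nu$. Let $K'=K+D$ be compatible, with range $\mathcal R'$.

Let $G=\{D_{-1}\varphi_{-1}:\varphi\in\mathcal B\}$, a finite-dimensional subspace of $F_{-1}$. By Step 1 there is a linear map $J:G\to F_1$ such that, for $\varphi\in\mathcal B$,
$$D_{-1}\varphi_{-1}\in G,\qquad D_1\varphi_1=JD_{-1}\varphi_{-1}.\tag{9}$$
These conditions are weak* closed, so they hold on $\overline{\mathcal B}$. Hence
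$$D(\overline{\mathcal B})=\{v+Jv:v\in G\}=D(\mathcal B)=K'(\ker K)\subset\mathcal R' .$$
By (C1) and the identity $K\varphi=K'\varphi-D\varphi$, it follows that $N\subset\mathcal R'$.

Let $v\in G$. Since $\dim N=\nu_{-1}$, there is $v'\in F_1$ with $v+v'\in N$. Then $Jv-v'\in\mathcal R'\cap F_1=\{0\}$. So (C1) gives $(Jv)(\cdot,-1)=-\lambda v(\cdot,1)$. Applying (9) to the pair in (C2) shows that (8) vanishes. ∎

**Proof of Theorem 3.2.** Let $K+D$ be compatible. By Step 1 above, the slices of $D_a$ in $(y,w)$ lie in $E_a$, and its slices in $(z,b)$ lie in $F_a$. So $D_a$ lies in the $L^2$ closure of $E_a\otimes F_a$. The change in $V(d)$ is
$$\sum_a\iint\mathbb I\{d(w,z)=a\}\,D_a\sigma_w(z,-a)\,dw\,dz .$$
It vanishes under the condition in (a). If that condition fails, (P) makes it nonzero.

Under the condition in (b), for each $a$ either all $\bar e(w)$ vanish or all $v(z,-a)$ vanish. In both cases $D_a\sigma_w(z,-a)=0$. If the condition fails, (P) moves $\tau(w,z)$ in both directions. When $\tau(w,z)=0$, two compatible CATEs then have opposite signs on a neighborhood of $(w,z)$. That neighborhood has positive probability, so no ITR is optimal for both. ∎

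## S3 Proofs for Section 4

**Proof of Theorem 4.1.** All reference measures are uniform.

*Step 1: the proxies.* Let $U$ be uniform on $[0,1]$. Put $\chi_0=1$ and $\chi_k(x)=\sqrt2\cos(\pi kx)$ for $k\ge1$. Let $\kappa(z,\theta)=\theta e^{\theta z}/(e^\theta-1)$, with $\kappa(z,0)=1$. Set
$$f_W(w\mid u)=\sum_{k\ge0}100^{-k}\chi_k(w)\chi_k(u),\qquad g(z,a\mid u)=\pi_a\,\kappa(z,\theta_a(u)),$$
where $\pi_1=\pi_{-1}=1/2$, $\theta_1(u)=u$ and $\theta_{-1}(u)=u+\tfrac12 \bmod 1$.

By uniqueness of cosine coefficients and of Laplace transforms, these kernels are injective on integrable functions in both directions. All the completeness conditions of Qi et al. follow.

The space $F$ contains $g(\cdot\mid u)$ on the two open half-intervals, and hence its one-sided derivatives in $u$ of every order. Subtract the derivatives at $u=\frac12+$ and $u=\frac12-$, and likewise those at $u=0+$ and $u=1-$. This shows that each $F_a$ contains elements whose nonzero half is
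$$\partial_\theta^k\kappa(z,0)-\partial_\theta^k\kappa(z,1),\qquad k\ge0.\tag{10}$$
The first term is a polynomial of degree $k$, and the second is $e^z$ times a polynomial. So these functions are linearly independent and $\nu=\infty$.

The functions (10) have no common zero. Otherwise $\kappa(z,\cdot)$ would have period one by analyticity. But it is positive and tends to zero at one end of the real line.

*Step 2: the outcomes.* Let $\tilde T$ consist of the nonempty sequences $((n_1,j_1),\dots,(n_m,j_m))$ of pairs of natural numbers with $(n_1,\dots,n_m)\in T$. Nodes of length one are called roots. Ranks are inherited from $T$, and each child now occurs in infinitely many copies.

Fix an injection $k$ from all such sequences into the odd positive integers that increases along extensions. For a node $t$ of length $|t|$, put
$$a_t=(-1)^{|t|},\quad\varepsilon_t=2^{-k(t)},\quad c_t=\chi_{k(t)},\quad b_t=\chi_{k(t)+1},\quad\zeta_t=25^{-k(t)}\chi_{k(t)} .$$
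If $t$ properly extends $s$, let $\varepsilon_{s,t}$ be the product of $\varepsilon_r$ over $s\prec r\preceq t$. With all sums taken over $\tilde T$, define
$$\beta_s=\sum_{t\succ s}\varepsilon_{s,t}\zeta_t,\qquad\gamma_s=\zeta_s+\beta_s,$$
$$f_a(y,w\mid u)=f_W(w\mid u)+y\sum_{t:\,a_t=a}b_t(w)\beta_t(u)+y\sum_{t:\,a_t=-a}c_t(w)\gamma_t(u).$$
Both $\|\beta_t\|$ and $\|\gamma_t\|$ are at most $\frac{25}{24}\sqrt2\cdot25^{-k(t)}$. Hence $f_a\ge4/5$ and Assumption 3 holds. The observed density is analytic and depends continuously on $T$. Call this law $Q_T$.

Since $\mathbb E\{Y(a)\mid U\}=0$ and $A$ is independent of $W$, the constants $h_0=0$ and $q_0=2$ are confounding bridges.

Put $B_t=Y(a_t)b_t(W)$ and $C_t=Y(-a_t)c_t(W)$. Their conditional means given $U$ are $\beta_t(U)$ and $\gamma_t(U)$. Therefore, under $Q_T$,
$$\mathbb E\Big(B_s-\sum_{t\text{ child of }s}\varepsilon_tC_t\,\Big|\,U\Big)=0,\qquad\mathbb E\{C_s-B_s-\varepsilon_s^{-2}c_s(W)\mid U\}=0.\tag{11}$$
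Every other variable $Y(a)\chi_k(W)$ has conditional mean zero given $U$.

*Step 3: proof of (a).* Let $Q'$ have observed law $P_T$ and satisfy Assumption 1 and completeness of $Z$. Consider sums of a bounded function of $(Y(1),W)$ and a bounded function of $(Y(-1),W)$. Call such a variable *settled* if its conditional mean given $(Z,A)$ is the same under $Q'$ and $Q_T$. Functions of $W$ are settled.

Suppose $X$ is a bounded function of $(Y(a),W)$, $X'$ is settled, and $\mathbb E(X-X'\mid U)=0$ under $Q_T$. Since $X$ is observed when $A=a$, we have $\mathbb E(X-X'\mid Z,A=a)=0$ under $Q'$. Completeness gives $\mathbb E(X-X'\mid U)=0$ under $Q'$, so $X$ is settled.

Apply this to (11) by induction on rank. It settles $B_s$ and then $C_s$ for every $s$ that lies on no infinite branch. With $X'=0$ it settles every $Y(a)\chi_k(W)$ that is not a $B_t$ or a $C_t$. If $T$ is well founded, all the variables $Y(a)\chi_k(W)$ are settled. The cosines are total, so $\mu_1$ and $\mu_{-1}$ are identified.

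*Step 4: proof of (b).* Let $t^-$ be the parent of $t$. Terms involving $t^-$ are read as zero when $t$ is a root. Put
$$e_t(y,w)=y\{c_t(w)+\varepsilon_tb_{t^-}(w)\},\qquad\ell_t=\langle\varphi_{-a_t},e_t\rangle .$$
Collecting the coefficient of each $\zeta_t$ gives
$$\langle\varphi,f(U)\rangle=\langle\varphi_1+\varphi_{-1},f_W(U)\rangle+\sum_t\lambda_t\zeta_t(U),\qquad\lambda_t=\ell_t+\varepsilon_t\lambda_{t^-}.$$
If $\varphi\in\mathcal B$, Lemma S1(i) shows that $\sum_t\lambda_t\zeta_t(U)=\int f_W(w\mid U)\,h(dw)$ for some finite measure $h$. Comparing cosine coefficients yields
$$\sup_t|\lambda_t|/\varepsilon_t^2<\infty.\tag{12}$$

Let $\Psi_a^\xi\subset\mathcal M$ be the common kernel of the $e_t$ with $a_t=-a$ and rank at least $\xi$. We claim that, with the convention $\infty+1=\infty$,
$$\varphi\in\mathcal B,\quad\varphi_{-a}\in\Psi_{-a}^\xi\quad\Longrightarrow\quad\varphi_a\in\Psi_a^{\xi+1}.\tag{13}$$
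The hypothesis says that $\ell_t=0$ whenever $a_t=a$ and $t$ has rank at least $\xi$. Let $s$ have $a_s=-a$ and rank at least $\xi+1$. It has infinitely many children $t$ of rank at least $\xi$, and each satisfies $\lambda_t=\varepsilon_t\lambda_s$. By (12), $\lambda_s=0$.

If $s$ has a parent $r$, then $\ell_r=0$ by hypothesis. Also $\lambda_{r^-}=0$, by the argument just given or by convention. So $\lambda_r=0$. In all cases $\ell_s=\lambda_s-\varepsilon_s\lambda_{s^-}=0$, which proves (13).

The spaces $\Psi_a^\xi$ are closed, increase with $\xi$, and contain $\mathcal M_W$. By (13) and induction, $\Phi_a^\xi\subset\Psi_a^\xi$. If $t$ has rank at least $\xi$ and $\bar e_t(w)\neq0$, then $\sigma_w\notin\Phi^\xi_{-a_t}$.

*Step 5: proof of (c).* By (13), the pair $(\Psi_1^\infty,\Psi_{-1}^\infty)$ is stable. If $T$ has an infinite branch, some root $r$ has rank $\infty$. Then $e_r\in E_1$ and $\bar e_r(0)\ne0$.

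Every $\zeta_t$ integrates to zero, so $\mathbb E\{\tau(W,Z)\mid W=0\}=0$. By continuity, $\tau(0,z_0)=0$ for some $z_0$. Some function in (10) is nonzero at $z_0$. Theorem 3.2(b) now gives (c). ∎

**Proof of Theorem 4.2.** Given trees $T^0$ and $T^1$, let $T$ be the tree obtained by attaching $T^i$ at the node $(i)$, for $i=0,1$. Let $r_i=((i,0))$, a root of $\tilde T$. Let $v_*\in F_1$ have nonzero half $\kappa(\cdot,0)-\kappa(\cdot,1)$. This half lies outside the space $H_1$ in (5), because elements of $H_1$ are mixtures of $\kappa$ with bounded mixing densities. Also
$$c_*=\int z\,v_*(z,-1)\,dz\ne0 .$$

Suppose $T^i$ has an infinite branch and $T^{1-i}$ is well founded. Apply Step 2 of the proof of Theorem 3.1 to the stable pair $\Psi^\infty$. Use positive multiples of the functions $e_t$ of rank $\infty$, starting with $e_{1,1}=e_{r_i}$ and $v_{1,1}=v_*$. Choose the other $v_{1,j}$ by Lemma S4, with $v_*(\cdot,-1)$ added to $H_1$. Then (5) still holds.

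The sums of norms can be bounded independently of $T$. So Lemma S3 applies with one fixed small $s>0$. It gives a law $Q'$ that is compatible with $P_T$ and has $f'_a\ge2/5$. By orthogonality of the cosines, the profile of $C_{r_i}$ under $Q'$ exceeds its profile under $Q_T$ by $sv_*$. The profile of $C_{r_{1-i}}$ is unchanged.

Now append a sign $W^0$ to $W$. Give $(Y(a),W,W^0)$ the conditional density
$$f'_a(y,w\mid u)+\tfrac1{10}\,w^0\,\mathbb E_{Q'}(C_{r_0}+C_{r_1}\mid U=u).$$
The added term is at most $2\sqrt2/10<2/5$ in absolute value, and summing over $w^0$ returns $Q'$. So Assumptions 1–3 hold. Let $\Gamma_T$ be the profile of $C_{r_0}+C_{r_1}$ under $Q_T$. The new observed law $\tilde P_T$ has density
$$p_T(y,w,z,a)+\tfrac1{10}\,w^0\{\Gamma_T(z,a)+s\,v_*(z,a)\}.$$
This expression does not involve $i$. For small $s$ it defines a law for every pair $(T^0,T^1)$, and it depends continuously on that pair. Each half of $\Gamma_T+sv_*$ integrates to zero, so $h_0=0$ and $q_0=2$ remain bridges.

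Let $d^\circ$ treat with probability $\frac12+\frac14c_{r_0}(W)Z$. Consider any law that has observed law $\tilde P_T$ and satisfies Assumption 1 and completeness of $Z$. Ignoring $W^0$, Step 3 of the previous proof settles $Y(1)$, $Y(-1)$, $Y(-1)c_{r_0}(W)$ and $C_{r_{1-i}}$. The variable $C_{r_0}+C_{r_1}$ is a function of $(Y(1),W)$ and has the bridge $10W^0$. Its profile is therefore $\Gamma_T+sv_*$.

It follows that $V(d^\circ)$ is identified at $\tilde P_T$. Let $V_T$ denote the value of $d^\circ$ under $Q_T$, which is continuous in $T$. Then
$$V(d^\circ)=\begin{cases}V_T,&\text{if only }T^0\text{ is well founded},\\ V_T+sc_*/4,&\text{if only }T^1\text{ is well founded}.\end{cases}$$

We use two facts about the space $\mathbb N^{\mathbb N}$ (Kechris, 1995, Sections 27.A and 35.A). It has disjoint coanalytic subsets $X^0$ and $X^1$ that no Borel set separates. Every coanalytic subset is the preimage of the well-founded trees under a continuous map.

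Let $x\mapsto T_x^i$ be such a map for $X^i$, and form $T_x$ from $(T^0_x,T^1_x)$. Suppose a Borel function $\Theta$ equals $V(d^\circ)$ at all the laws constructed above. Then $\{x:\Theta(\tilde P_{T_x})=V_{T_x}\}$ is a Borel set that contains $X^0$ and misses $X^1$. This is a contradiction. ∎
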